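# Limits of filtering and of rank sets in cautious label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Destercke, Masson and Poss predict partial rankings from label-wise probability sets, and sharpen their predictions by filtering with reference rankings. They conjecture that additional filters pay off as the number $k$ of labels grows, and suggest describing predictions by sets of possible ranks. We determine how far both ideas go for Spearman's footrule and probability intervals.

On every model with minmax regret at least $C_0k\ln(km)$, no choice of $m$ filters adds a single preference. This threshold is sharp up to a constant for $k\le m\le 2^{k/2}$. On a simple example, $(k!)^{1-o(1)}$ filters are needed to predict one pair, although almost all pairs are determined.

Rank sets go further. Fix a bound $L$ on the concentration of the rank probabilities and a tolerance $\eta\in(0,1)$ on the probability sets. Then $\Theta(k^{\lceil L/\eta\rceil-1})$ systems of rank sets are sufficient, and in the worst case necessary, to describe the non-dominated rankings. For bounded $L$, this gives a polynomial-time approximation scheme for pairwise preferences and for possible ranks.

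**Keywords.** Label ranking, imprecise probabilities, assignment problem, minmax regret, lower bounds

## 1. Introduction

A label ranker orders $k$ labels for each instance. When data are scarce, it may be safer to leave some pairs unordered [5]. Building on label-wise decomposition [4], Destercke, Masson and Poss [6] attach a set of rank distributions to each label and seek the preferences shared by all non-dominated rankings. They give a sufficient condition based on swapping two labels, and strengthen it by discarding rankings that are dominated by reference rankings, called *filters*. They propose two ways forward: using more filters, which they conjecture to be increasingly useful as $k$ grows, and finding the ranks that each label can take.

The second direction was pursued by Carranza-Alarcón, Messoudi and Destercke [3], who predict a set of ranks separately for each label and check consistency by constraint satisfaction. Possible optimality under independent interval costs is studied in [9], and the effect of approximating a probability set on the resulting decisions in [12]. To our knowledge, none of these works bounds the power of filters, or gives a polynomial-time method with a two-sided guarantee for the problem of [6].

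We address both questions for the footrule loss and for a class of models that contains all probability intervals. Our first lower bound holds on every model in this class: filters stop working once the minmax regret exceeds a threshold that is only logarithmic in their number. It follows that the conjecture of [6] fails for large $k$ whenever the imprecision stays bounded below and the concentration of the rank probabilities stays bounded above.

We then show that, for bounded concentration and fixed tolerance, polynomially many systems of rank sets describe all non-dominated rankings. A second lower bound shows that the degree of our polynomial is exactly the best possible.

Section 2 fixes the notation. Section 3 treats filters and Section 4 treats rank sets. The proofs are in the appendices.

## 2. Problem setting

### 2.1. Probability sets and dominance

Labels and ranks are both indexed by $K=\{1,\dots,k\}$, with $k\ge2$. A ranking is a permutation $\sigma$, where $\sigma_i$ is the rank of label $i$. For $x,x'\in K^k$, put $d(x,x')=\sum_i|x_i-x'_i|$.

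If label $i$ has rank distribution $p_i$, with cumulative distribution $F_i$, then giving it rank $j$ costs $c_{ij}=\sum_\ell|j-\ell|p_{i\ell}$. Hence $c_{i,t+1}-c_{it}=2F_i(t)-1$. We write $c(x)=\sum_ic_{ix_i}$.

A *model* is a product $\mathcal P=\times_i\mathcal P_i$ of non-empty polytopes of distributions, such that the lower and upper cumulative distributions $\underline F_i,\overline F_i$ of $\mathcal P_i$ are themselves those of members of $\mathcal P_i$. The probability intervals $\underline p_{ij}\le p_{ij}\le\overline p_{ij}$ used in the experiments of [6] have this property: start from the lower bounds and add the remaining mass greedily from the last rank or from the first.

Consequently,
$$
\Delta_i(j,j'):=\max_{p_i\in\mathcal P_i}(c_{ij'}-c_{ij})=
\begin{cases}
\sum_{j\le t<j'}(2\overline F_i(t)-1),& j\le j',\\
-\sum_{j'\le t<j}(2\underline F_i(t)-1),& j>j'.
\end{cases}\tag{1}
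$$
Let
$$\Phi(x,x')=\sum_i\Delta_i(x_i,x'_i)=\max_{p\in\mathcal P}\,(c(x')-c(x)).$$
This function satisfies the triangle inequality and is 1-Lipschitz for $d$ in each argument.

A ranking $\tau$ *dominates* $\sigma$ if $\Phi(\sigma,\tau)<0$. The Pareto set $\mathcal Y=\mathcal Y(\mathcal P)$ consists of the non-dominated rankings. The exact prediction $\mathcal I=\mathcal I(\mathcal P)$ consists of the pairs $(a,b)$ such that $\sigma_a<\sigma_b$ for all $\sigma\in\mathcal Y$. The *minmax regret* is
$$R=\min_\tau\max_\sigma\Phi(\sigma,\tau),$$
where $\sigma,\tau$ range over rankings. It lies between $0$ and $k^2/2$.

Let $c^0$ be the costs of the midpoint distributions $(\underline F_i+\overline F_i)/2$. Define the pseudometrics
$$\rho_i(j,j')=\sum_{\min(j,j')\le t<\max(j,j')}(\overline F_i(t)-\underline F_i(t)),$$
and put $\rho(x,x')=\sum_i\rho_i(x_i,x_i')$. Then (1) becomes
$$\Phi(x,x')=c^0(x')-c^0(x)+\rho(x,x').\tag{2}$$

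### 2.2. Filters

For labels $a\ne b$ and ranks $j<j'$, the swap test of [6] evaluates
$$z_{ab}(j,j')=\Delta_a(j',j)+\Delta_b(j,j')=2\sum_{j\le t<j'}(\overline F_b(t)-\underline F_a(t)).\tag{3}$$
It predicts $(a,b)$ if this value is negative for every rank pair that is *kept*. (We use the strict inequality of Propositions 1 and 3 of [6].) Without filters all rank pairs are kept, and the prediction is
$$\mathcal I^z=\{(a,b):\underline F_a(t)>\overline F_b(t)\text{ for all }1\le t<k\}.$$

Let $T$ be a set of rankings. Say that $\sigma$ *passes* $\tau\in T$ if $\tau$ fails to dominate $\sigma$, or fails to dominate the ranking obtained from $\sigma$ by swapping $a$ and $b$. There are two ways to use $T$.

- *Separate filtering* keeps $(j,j')$ if each $\tau\in T$ is passed by some $\sigma$ with $(\sigma_a,\sigma_b)=(j,j')$. This is Algorithm 2 of [6].
- *Joint filtering* keeps $(j,j')$ if a single such $\sigma$ passes every $\tau\in T$. This is the optimisation problem of [6] with one constraint per filter.

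The two are identified in [6], but we will see that they differ. Their predictions satisfy
$$\mathcal I^z\subseteq\mathcal I^{\rm sep}(T)\subseteq\mathcal I^{\rm joint}(T)\subseteq\mathcal I.$$
For the last inclusion, take a non-dominated ranking that puts $b$ before $a$. Its swap passes every filter and makes (3) non-negative.

### 2.3. Concentration and enlargement

For $2\le t\le k-1$, let
$$\kappa_t=\max_i\max\{\underline F_i(t)-\underline F_i(t-1),\ \overline F_i(t)-\overline F_i(t-1)\}.$$
The *concentration* of the model is $1+\sum_{t=2}^{k-1}\kappa_t$. For probability intervals, $\kappa_t\le\max_i\overline p_{it}$.

The *$\eta$-enlargement* $\mathcal P^\eta$ replaces each $\mathcal P_i$ by the set of mixtures $(p_i+\eta p')/(1+\eta)$, where $p_i\in\mathcal P_i$ and $p'$ is any distribution. It moves no probability bound by more than $\eta$ and does not increase the concentration. Its dominance function is
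$$\Phi^\eta=(\Phi+\eta d)/(1+\eta).\tag{4}$$

**Example 1.** Rank the labels by independent scores with densities $\varphi_i$, and let $N(x)$ count the scores above $x$. Then
$$p_{it}\le\int\varphi_i(x)\Pr\big(N(x)\in\{t-1,t\}\big)\,dx,$$
so $\sum_t\max_ip_{it}\le2\int\max_i\varphi_i$. Suppose the $\varphi_i$ are shifts of one unimodal density $\varphi$, with shifts in an interval of length $D$. The last integral is then at most $1+D\max\varphi$. Thus the unit-variance Thurstone model and the Plackett–Luce model (Gumbel scores) have concentration at most $3+D$, whatever $k$ is.

## 3. Limits of filtering

The first result allows the filters to be chosen with full knowledge of the model and unlimited computation. Its proof is in Appendix A.

**Proposition 1.** *There is an absolute constant $C_0$ such that the following hold for every model.*

*(i) If $R\ge4k$, then $\mathcal I^{\rm sep}(T)=\mathcal I^z$ for every set $T$ of rankings.*

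*(ii) If $m\ge1$ and $R\ge C_0k\ln(km)$, then $\mathcal I^{\rm joint}(T)=\mathcal I^z$ for every set $T$ of at most $m$ rankings.*

Part (i) holds because a ranking that may beat a filter by $4k$ can afford to put any two labels anywhere. Part (ii) requires one ranking that does this against all filters at once. We obtain it by mixing two rankings with random signs of low discrepancy.

The next result, proved in Appendix B, shows that the logarithm cannot be removed.

**Proposition 2.** *For every integer $1\le s\le k/4$, there are a probability-interval model with $R\ge sk/2$ and a set $T\subseteq\mathcal Y$ with $|T|\le4^s$ such that*
$$|\mathcal I^{\rm joint}(T)\setminus\mathcal I^z|\ge\binom{k-2s}{2}.$$

For $4\le k\le m\le2^{k/2}$, take $s=\lfloor\frac12\log_2m\rfloor$. Then $m$ filters help at a regret of at least $\frac1{16}k\log_2(km)$, so Proposition 1(ii) is sharp up to its constant. For $s\ge8$, Proposition 1(i) shows that separate filtering finds none of these additional pairs.

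Large regret is forced as soon as many labels have diffuse and imprecise rank distributions. This is proved in Appendix C.

**Proposition 3.** *Consider a model of concentration at most $L$ such that $\overline F_i(t)-\underline F_i(t)\ge\varepsilon>0$ for all $i$ and all $k/4\le t\le3k/4$. Then*
$$R\ge L\left\lfloor\frac{\varepsilon k}{16L}\right\rfloor^2.$$
*In particular, if $k\ge4096L/\varepsilon^2$, then $\mathcal I^{\rm sep}(T)=\mathcal I^z$ for every $T$, and $\mathcal I^{\rm joint}(T)\ne\mathcal I^z$ requires*
$$|T|>\frac1k\exp\left(\frac{\varepsilon^2k}{1024\,C_0L}\right).$$

For fixed $L$ and $\varepsilon$, a growing number of labels therefore makes filters useless, contrary to the conjecture of [6]. What remains without them can be very little.

**Example 2.** Let $p$ be the matrix of rank probabilities of a random ranking, and take $\mathcal P=\{p\}^\eta$. This probability-interval model satisfies the width assumption with $\varepsilon=\eta/(1+\eta)$. Taking $t=1$ and $t=k-1$ in the definition of $\mathcal I^z$ shows that $(a,b)\in\mathcal I^z$ requires $p_{a1}>\eta$ and $p_{bk}>\eta$. The columns of $p$ sum to one, so $|\mathcal I^z|<\eta^{-2}$.

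For the models of Example 1 with fixed $D$ and $\eta$, Algorithm 2 of [6] thus returns a bounded number of pairs as $k\to\infty$, whatever its filters.

One might hope that the exact prediction is also poor when filtering fails. The following example, analysed in Appendix D, shows otherwise.

Let $k=nw$, and split $K$ into $n$ blocks of $w$ consecutive elements. A *block ranking* gives each label a rank in its own block. Let $p$ be the rank probabilities of a uniformly random block ranking.

**Proposition 4.** *Let $n\ge2$, let $w\ge32$ be even, and let $\mathcal P=\{p\}^{1/3}$.*

*(i) $\mathcal Y$ is the set of block rankings, so $\mathcal I$ orders a fraction $1-\frac{w-1}{k-1}$ of all pairs.*

*(ii) $\mathcal I^{\rm sep}(T)=\emptyset$ for every $T$.*

*(iii) $\mathcal I^{\rm joint}(T)=\emptyset$ whenever $|T|<k!/(93n)^k$.*

If $n\to\infty$ and $n=k^{o(1)}$, almost all pairs are determined, yet $(k!)^{1-o(1)}$ filters are needed to certify any one of them.

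## 4. Cautious inference by rank sets

Given sets $S_1,\dots,S_k\subseteq K$, the corresponding *box* is the set of rankings $\sigma$ with $\sigma_i\in S_i$ for all $i$. The description suggested in [6] uses a single box. We allow several, and ask for a guarantee on both sides. An *$\eta$-cover* is a family of boxes whose union $\mathcal U$ satisfies
$$\mathcal Y(\mathcal P)\subseteq\mathcal U\subseteq\mathcal Y(\mathcal P^\eta).$$
The first inclusion makes the prediction cautious. The second says that every abstention is justified by a slightly larger model.

We build covers from dual prices. The next result, proved in Appendix E, restricts the prices that have to be considered.

**Proposition 5.** *A ranking $\sigma$ is non-dominated if and only if some $u:K\to\mathbb R$ satisfies*
$$u(j)-u(\sigma_i)\le\Delta_i(\sigma_i,j)\qquad\text{for all }i,j.\tag{5}$$
*In that case $u$ can be chosen so that its slopes $q(t)=u(t+1)-u(t)$ lie in $[-1,1]$ and satisfy $q(t)\le q(t-1)+2\kappa_t$ for $2\le t\le k-1$.*

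For precise probabilities, this is a discrete form of the familiar semiconcavity of transport potentials [13]. With imprecise ones, $\Delta_i(\sigma_i,\cdot)$ has an additional convex kink at $\sigma_i$, so there may be a large kink at every rank. The proposition says that the prices need not inherit these kinks.

Put $H(t)=2\sum_{\ell=2}^t\kappa_\ell$. Then $q-H$ is non-increasing, so it has few possible roundings. Algorithm 1 enumerates them.

> **Algorithm 1: Construction of an $\eta$-cover**
>
> **Input:** a model of concentration at most $L$, and $\eta\in(0,1)$.
>
> Set $M=\lceil L/\eta\rceil-1$ and $\Gamma=\{1-(2\nu+1)\eta:\nu=0,\dots,M\}$.
>
> **For** each non-increasing $\gamma:\{1,\dots,k-1\}\to\Gamma$:
> 1. Set $\tilde u(j)=\sum_{t<j}(\gamma(t)+H(t))$.
> 2. Set $S_i=\{r\in K:\tilde u(j)-\tilde u(r)\le\Delta_i(r,j)+\eta|j-r|\text{ for all }j\}$.
> 3. Output the box defined by $S_1,\dots,S_k$.

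**Proposition 6.** *Let $L\ge1$, $\eta\in(0,1)$ and $M=\lceil L/\eta\rceil-1$. On every model of concentration at most $L$, Algorithm 1 outputs an $\eta$-cover with at most $\binom{k+M-1}{M}$ boxes. With $k^{M+O(1)}$ arithmetic operations, one obtains:*

- *a partial order $\mathcal J$ with $\mathcal I(\mathcal P^\eta)\subseteq\mathcal J\subseteq\mathcal I(\mathcal P)$;*
- *for each label, a set that contains all its ranks in $\mathcal Y(\mathcal P)$ and only ranks that it takes in $\mathcal Y(\mathcal P^\eta)$.*

The proof is in Appendix F. For fixed $L$, $\varepsilon$ and $\eta$, this method is polynomial on all the models of Proposition 3, where joint filtering needs exponentially many filters to have any effect.

No choice of boxes, whether or not it comes from prices, achieves a smaller exponent. This is proved in Appendix G.

**Proposition 7.** *Let $L\ge1$, $\eta\in(0,1)$, $M=\lceil L/\eta\rceil-1$ and $k\ge4M$. There is a probability-interval model of concentration at most $L$ for which every $\eta$-cover has at least $(\lfloor k/(2M)\rfloor-1)^M$ boxes.*

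Combining the two results, for $k\ge4M$ the worst-case size of a smallest $\eta$-cover lies between
$$\left(\frac{k}{6M}\right)^M\qquad\text{and}\qquad\left(\frac{4k}{M}\right)^M.$$
Taking $k=6M$ in Proposition 7 gives $2^{k/6}$ boxes. Hence polynomial size is lost if either the bound on the concentration or the positive tolerance is dropped.

## 5. Conclusion

For the footrule and probability intervals, the two extensions proposed in [6] behave very differently. Polynomially many filters can help only while the minmax regret is $O(k\log k)$, on a scale that extends to $k^2/2$. Rank sets give an approximation scheme for bounded concentration, and the exponent $\lceil L/\eta\rceil-1$ in their number is optimal.

The constants in Section 3 are not optimised, and our results do not conflict with the experiments of [6], which involve at most seven labels. Proposition 7 bounds the size of covers, so it does not exclude faster ways of computing pairwise preferences alone. Its models, like those allowed in [6], need not contain a doubly stochastic matrix. We leave open the sharp threshold for fewer than $k$ filters, and the case of polytopes that do not contain their cumulative bounds.

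## Appendix A. Proof of Proposition 1

**Lemma 1.** *If a ranking $\sigma$ satisfies $\Phi(\sigma,\tau)\ge4k$ for all $\tau\in T$, then joint filtering keeps every rank pair for every pair of labels.*

*Proof.* At most two transpositions turn $\sigma$ into a ranking $\sigma'$ with $(\sigma'_a,\sigma'_b)=(j,j')$. Then $d(\sigma,\sigma')<4k$, so $\Phi(\sigma',\tau)>0$ for all $\tau\in T$. □

If $R\ge4k$, the lemma applies to every singleton $\{\tau\}$. This proves (i).

For (ii) we use the following theorem of Bansal, Dadush, Garg and Lovett [2, Theorem 1.3 of the arXiv version].

*If $v_1,\dots,v_k$ have Euclidean norm at most one, there is a random $\xi\in\{-1,1\}^k$ such that $Z=\sum_i\xi_iv_i$ satisfies $\mathbb E\,e^{\langle\theta,Z\rangle}\le e^{20\|\theta\|^2}$ for every $\theta$.*

Multiplying by an independent uniform sign, we may assume that $\xi$ and $-\xi$ have the same law. The bound implies, for $r>0$,
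$$\Pr(\langle\theta,Z\rangle>r)\le e^{-r^2/(80\|\theta\|^2)},\qquad \mathbb E\langle\theta,Z\rangle^2\le40\|\theta\|^2.\tag{A.1}$$

Three known ideas enter the argument: the midpoint solution of regret minimisation [8, 11], randomised rounding of assignments [1], and the addition of unit coordinates to the vectors being balanced [7].

Take $C_0=20480$. Let the ranking $\alpha$ minimise $c^0$, let the ranking $\beta$ maximise $\Phi(\cdot,\alpha)$, and put $R_0=\Phi(\beta,\alpha)\ge R$.

*Choice of signs.* Let $h=\lceil\log_2k\rceil$. Consider the dyadic intervals $J\subseteq\{1,\dots,2^h\}$ of lengths $1,2,\dots,2^{h-1}$. Each rank lies in $h$ of them, and each set $\{1,\dots,t\}$ with $t<k$ is a disjoint union of at most $h$ of them.

Let $g_i$ have coordinates $\mathbf 1[\beta_i\in J]-\mathbf 1[\alpha_i\in J]$, so that $\|g_i\|^2\le2h$. Apply the theorem to
$$v_i=\left(\frac{\mathbf e_i}{\sqrt2},\ \frac{g_i}{2\sqrt h}\right),$$
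where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^k$. Set $X_i=\beta_i$ if $\xi_i=1$, and $X_i=\alpha_i$ otherwise.

*Comparison with $\alpha$.* We have
$$\Phi(X,\alpha)=\frac{R_0}2+\frac12\sum_i\xi_i\Delta_i(\beta_i,\alpha_i).$$
By symmetry, $\Phi(X,\alpha)\ge R_0/2$ with probability at least $1/2$.

*Comparison with the filters.* Fix $\tau\in T$. Put $E=c^0(\tau)-c^0(\alpha)\ge0$ and $A_i=\rho_i(\alpha_i,\tau_i)\in[0,k]$. By (2),
$$\sum_iA_i=\Phi(\tau,\alpha)+E\le R_0+E,\qquad\text{so}\qquad\sum_iA_i^2\le k(R_0+E).$$
The difference $\rho_i(X_i,\tau_i)-\rho_i(X_i,\alpha_i)$ equals $A_i$ when $\xi_i=-1$. It is at least $-A_i$ when $\xi_i=1$, by the triangle inequality. Thus (2) gives
$$\Phi(X,\tau)\ge\Phi(X,\alpha)+E-\sum_i\xi_iA_i.\tag{A.2}$$
Apply (A.1) with $\theta=(\sqrt2A,0)$:
$$\Pr\left(\sum_i\xi_iA_i>\frac{R_0+E}8\right)\le\exp\left(-\frac{R_0+E}{10240\,k}\right)\le(km)^{-2}\le\frac1{4m}.$$
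With probability at least $3/4$, this event occurs for no filter.

*Rounding.* Let $\sigma$ rank the labels by increasing $X_i$, breaking ties arbitrarily, and let $N_t=|\{i:X_i\le t\}|$. The sets $\{i:X_i\le t\}$ and $\{i:\sigma_i\le t\}$ are nested. Hence $d(X,\sigma)=\sum_{t<k}|N_t-t|$. Since $\alpha$ and $\beta$ are permutations,
$$N_t-t=\frac12\sum_i\xi_i\big(\mathbf 1[\beta_i\le t]-\mathbf 1[\alpha_i\le t]\big)=\langle\theta_t,Z\rangle,$$
where $\theta_t$ equals $\sqrt h$ on the dyadic intervals composing $\{1,\dots,t\}$ and vanishes elsewhere. As $\|\theta_t\|\le h$, (A.1) gives $\mathbb E\,d(X,\sigma)<7kh$. So $d(X,\sigma)\le28kh$ with probability greater than $3/4$.

The three favourable events occur together with positive probability. For such an outcome, (A.2) and the Lipschitz property give, for every $\tau\in T$,
$$\Phi(\sigma,\tau)\ge\frac{R_0}2+E-\frac{R_0+E}8-28kh\ge\frac{3R_0}8-28kh\ge4k,$$
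where we used $1\le h\le3\ln k$. Lemma 1 completes the proof. □

## Appendix B. Proof of Proposition 2

Given two rankings, say that a label *crosses cut $t$* if exactly one of them gives it a rank at most $t$. Equally many labels cross a cut in each direction. Two labels whose relative order is the same in both rankings cannot cross it in opposite directions.

Each label $i\in\{s+1,\dots,k-s\}$ is *rigid*: it has rank $i$ with probability one. The other $2s$ labels are *flexible*: their probabilities lie in $[1/4,3/4]$ at ranks $s$ and $k+1-s$, and vanish elsewhere. The slope $2F_i(t)-1$ of a flexible label equals $-1$ for $t<s$, ranges over $[-1/2,1/2]$ for $s\le t\le k-s$, and equals $1$ afterwards.

For each set $A$ of $s$ flexible labels, choose a ranking $\tau_A$ that fixes the rigid labels and puts $A$ first. Let $T$ consist of these $\binom{2s}s\le4^s$ rankings. Reordering the first $s$ or the last $s$ labels of $\tau_A$ does not change its cost under any $p\in\mathcal P$.

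Let $\sigma$ be any ranking, and let $A$ be the set of its first $s$ flexible labels. To compute $\Phi(\sigma,\tau_A)$, we may assume that the flexible labels have the same relative order in both rankings. If $f_t$ flexible and $r_t$ rigid labels cross cut $t$, then $r_t\ge f_t$.

In (1), a rigid crossing contributes $-1$. A flexible crossing contributes at most $1$, and at most $1/2$ if $s\le t\le k-s$. Therefore
$$\Phi(\sigma,\tau_A)\le-\frac12\sum_{t=s}^{k-s}r_t.\tag{B.1}$$
A displaced rigid label $i$ crosses cut $i-1$ or cut $i$. So $\tau_A$ dominates $\sigma$ unless $\sigma$ fixes all rigid labels.

Take rigid labels $a<b$. Swapping them does not change $A$, so the only rank pair that joint filtering can keep is $(a,b)$. Since $z_{ab}(a,b)=-2(b-a)$, we get $(a,b)\in\mathcal I^{\rm joint}(T)$. On the other hand $\underline F_a(1)=0$, so $(a,b)\notin\mathcal I^z$.

Finally, all rankings in $T$ have the same cost $c^0$. By (2), (B.1) and the triangle inequality, every $\tau_{A'}\in T$ satisfies
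$$\Phi(\tau_{A'},\sigma)\ge\Phi(\tau_{A'},\tau_A)=\rho(\tau_{A'},\tau_A)\ge0.$$
As $\sigma$ is arbitrary, $T\subseteq\mathcal Y$. When $A'$ is the complement of $A$ among the flexible labels, $\rho(\tau_{A'},\tau_A)=s(k-2s+1)\ge sk/2$. Hence $R\ge sk/2$. □

## Appendix C. Proof of Proposition 3

Rename the labels so that the identity $\alpha$ minimises $c^0$. As in the midpoint argument of [8, 11], (2) gives, for all rankings $\beta$ and $\tau$,
$$\Phi(\alpha,\tau)+\Phi(\beta,\tau)\ge c^0(\alpha)-c^0(\beta)+\rho(\alpha,\beta)=\Phi(\beta,\alpha).$$
Thus $R\ge\Phi(\beta,\alpha)/2$ for every ranking $\beta$.

Write $F_i$ for the midpoint cumulative distributions, and put $\delta_t=F_t(t)-F_{t+1}(t)$. Swapping labels $t$ and $t+1$ changes $c^0$ by $2\delta_t$, so $\delta_t\ge0$. For $a<b$,
$$\sum_{\ell=a}^{b-1}\delta_\ell=F_a(a)-F_b(b-1)+\sum_{a<\ell<b}\big(F_\ell(\ell)-F_\ell(\ell-1)\big).$$
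With $a=1$ and $b=k$, this shows that $\sum_\ell\delta_\ell\le L$. Setting $\kappa_1=0$, it also gives, for $a\le t<b$,
$$F_a(t)-F_b(t)\le F_a(a)-F_b(b-1)+\sum_{a<\ell<b}\kappa_\ell\le\sum_{\ell=a}^{b-1}(\delta_\ell+\kappa_\ell).\tag{C.1}$$

Let $w=\lfloor\varepsilon k/(16L)\rfloor$, which we may assume positive, and let $n=\lceil3L/\varepsilon\rceil\le4L/\varepsilon$. Since $2nw\le\lfloor k/2\rfloor$, the interval $[k/4,3k/4]$ contains $n$ disjoint windows of $2w$ consecutive ranks. Let $\beta$ exchange the two halves of each window, using $w$ transpositions of the form $(a,a+w)$.

Let $V$ be the sum of $\delta_\ell+\kappa_\ell$ over a window. By (C.1), each transposition in that window raises $c^0$ by
$$2\sum_{t=a}^{a+w-1}(F_a(t)-F_{a+w}(t))\le2wV.$$
The values of $V$ sum to at most $2L$, so $c^0(\beta)-c^0(\alpha)\le4Lw^2$. Moreover $\rho(\alpha,\beta)\ge2nw^2\varepsilon\ge6Lw^2$. Hence $\Phi(\beta,\alpha)\ge2Lw^2$ and $R\ge Lw^2$.

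If $k\ge4096L/\varepsilon^2$, then $w\ge\varepsilon k/(32L)$, so $R\ge\varepsilon^2k^2/(1024L)\ge4k$. The remaining claims follow from Proposition 1. □

## Appendix D. Proof of Proposition 4

Let $c$ be the costs under $p$. By (4), the dominance function of $\mathcal P$ is
$$\Phi(\sigma,\tau)=\tfrac34(c(\tau)-c(\sigma))+\tfrac14d(\sigma,\tau).\tag{D.1}$$

(i) Let $B(i)$ be the block of $i$. For $j\in B(i)$, we have $c_{ij}=c_{jj}\le(w-1)/2$. For $j\notin B(i)$, we have $c_{ij}=(w-1)/2+\operatorname{dist}(j,B(i))$. So every block ranking costs $\sum_jc_{jj}$, and every ranking $\sigma$ costs at least $\sum_jc_{jj}+E$, where
$$E=\sum_i\operatorname{dist}(\sigma_i,B(i)).$$
Block rankings are thus optimal under $p$, and hence non-dominated.

Suppose $E>0$. Let $\tau$ be the block ranking that preserves the order of $\sigma$ among the labels of each block. Put
$$A_t=|\{i:\sigma_i\le t<\min B(i)\}|,\qquad A'_t=|\{i:\max B(i)\le t<\sigma_i\}|.$$
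Then $\sum_t(A_t+A'_t)=E$. The labels counted by $A_t$ and by $A_t'$ cross cut $t$ in opposite directions. Any other crossing label belongs to the block containing both $t$ and $t+1$. These other labels all cross in the same direction, so there are $|A_t-A'_t|$ of them.

It follows that $d(\sigma,\tau)\le2E$. By (D.1), $\Phi(\sigma,\tau)\le-E/4<0$.

(ii) For all $a,b$, we have $\underline F_a(1)\le3/(4w)<1/4\le\overline F_b(1)$. Hence $\mathcal I^z=\emptyset$.

Given a block ranking $\tau$, exchanging the two halves of every block of ranks produces $\sigma$ with $\Phi(\sigma,\tau)=kw/8\ge4k$. Any other ranking is dominated by a block ranking, and so has at least as large a regret. Thus $R\ge4k$, and Proposition 1(i) applies.

(iii) Suppose $\mathcal I^{\rm joint}(T)\ne\emptyset$. By Lemma 1, each block ranking $\sigma$ has a filter $\tau$ with $\Phi(\sigma,\tau)<4k$. Since $\sigma$ minimises $c$, (D.1) gives $d(\sigma,\tau)<16k$.

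The number of integer vectors within distance $16k$ of $\tau$ is at most $2^k\binom{17k}k\le(34e)^k<93^k$. There are $(w!)^n\ge k!/n^k$ block rankings. Hence $|T|\ge k!/(93n)^k$. □

## Appendix E. Proof of Proposition 5

The ranking $\sigma$ is non-dominated exactly when it is an optimal assignment, of value zero, for the cost matrix $(\Delta_i(\sigma_i,j))_{i,j}$. By linear programming duality and complementary slackness, this is equivalent to (5).

Let $u$ satisfy (5). Choose $Q:K\to\mathbb R$ with $Q(t+1)-2Q(t)+Q(t-1)=2\kappa_t$ for $2\le t\le k-1$. For each rank $r=\sigma_i$, define
$$\psi_r(j)=\Delta_i(r,j)-Q(j)+Q(r).$$
By (1), the second difference of $\Delta_i(r,\cdot)$ at any interior $t\ne r$ is at most $2\kappa_t$. So $\psi_r$ is concave on $\{1,\dots,r\}$ and on $\{r,\dots,k\}$, and $\psi_r(r)=0$. With $v=u-Q$, condition (5) reads
$$v(j)\le v(r)+\psi_r(j)\qquad\text{for all }r,j.$$

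Let $\hat v$ be the least concave majorant of $v$ on $K$. The contact set $C=\{j:\hat v(j)=v(j)\}$ contains $1$ and $k$, and $\hat v$ is affine between consecutive points of $C$. Fix $r$. We claim that
$$\hat v(j)\le\hat v(r)+\psi_r(j)\qquad\text{for all }j.$$
This is an equality at $j=r$. It holds for $j\in C$ because $\hat v(r)\ge v(r)$. Between consecutive points of $C\cup\{r\}$, the left side is affine and the right side is concave, so it holds there too.

Thus $\hat v+Q$ satisfies (5), and its second differences are at most $2\kappa_t$. Applying (5) to the labels at ranks $t$ and $t+1$ gives $q(t)\le1$ and $q(t)\ge-1$, respectively. □

## Appendix F. Proof of Proposition 6

There are $\binom{k+M-1}M\le k^M$ non-increasing sequences of length $k-1$ with values in a set of size $M+1$.

Let $\sigma$ belong to an output box, and let $\tau$ be any ranking. Sum the inequalities defining $S_i$ with $r=\sigma_i$ and $j=\tau_i$. The prices cancel, leaving $\Phi(\sigma,\tau)+\eta d(\sigma,\tau)\ge0$. By (4), $\sigma\in\mathcal Y(\mathcal P^\eta)$.

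Conversely, let $\sigma\in\mathcal Y(\mathcal P)$, and take $u$ and $q$ from Proposition 5. Since $0\le H\le2(L-1)$, the non-increasing sequence $q-H$ lies in $[1-2L,1]$. Every point of this interval is within $\eta$ of $\Gamma$, because $(M+1)\eta\ge L$.

Round $q-H$ to the nearest point of $\Gamma$, breaking ties upwards. The resulting sequence $\gamma$ is non-increasing, and its price function satisfies
$$\tilde u(j)-\tilde u(r)\le u(j)-u(r)+\eta|j-r|.$$
By (5), $\sigma$ lies in the box of $\gamma$. The output is therefore an $\eta$-cover.

Let $\mathcal J$ be the intersection of all orders in the cover, and give each label the ranks it takes in the cover. The stated inclusions follow from the definition of a cover.

Each box is built with $O(k^3)$ operations. One bipartite matching problem decides whether it contains a ranking with $\sigma_i=j$. One such problem for each $t<k$ decides whether it contains a ranking with $\sigma_b\le t<\sigma_a$. So $O(k^3)$ matching problems per box suffice. □

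## Appendix G. Proof of Proposition 7

We construct a fooling set, in the sense of communication complexity [10].

*The model.* Note that $1\le M<L/\eta$, so $\delta=\min(1,L/M)$ exceeds $\eta$. Put $w=\lfloor k/M\rfloor$. For $h=1,\dots,M$, let $W_h=\{(h-1)w+1,\dots,hw\}$, with first element $a_h$ and last element $b_h$.

Set $G(t)=\max(0,h\delta-1)$ for $t\in W_h$, and keep $G$ constant after $W_M$. For $\nu=0,\dots,M$, define a cumulative distribution by $F^{(\nu)}(k)=1$ and
$$F^{(\nu)}(t)=\min\{1,\max\{0,\,1-\nu\delta+G(t)\}\}\qquad(t<k).$$
These functions are non-increasing in $\nu$. On $W_h$, the truncation affects neither $\nu=h-1$ nor $\nu=h$, so
$$F^{(h-1)}(t)-F^{(h)}(t)=\delta\qquad(t\in W_h,\ t<k).\tag{G.1}$$

Give label $a_h$ the precise distribution $F^{(h-1)}$, and label $b_h$ the precise distribution $F^{(h)}$. Give all other labels the intervals $[0,1]$. Their cumulative bounds are constant on $\{1,\dots,k-1\}$, so they do not contribute to $\kappa_t$. Hence $\kappa_t\le G(t)-G(t-1)$, and the concentration is at most $\max(1,M\delta)\le L$.

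*Many non-dominated rankings.* For each $h$, choose $t_h\in\{a_h+1,a_h+3,\dots\}$ with $t_h+1<b_h$. There are $\lfloor w/2\rfloor-1=\lfloor k/(2M)\rfloor-1$ choices for each $h$. Let $\sigma^{\mathbf t}$ be the product of the disjoint transpositions $(a_h,t_h)$ and $(b_h,t_h+1)$.

Put $\nu(x)=|\{h:t_h\le x\}|$, and take prices with slopes $q(x)=2F^{(\nu(x))}(x)-1\in[-1,1]$. We check (5) using (1).

- Label $a_h$ has rank $t_h$. We have $\nu(x)\le h-1$ for $x<t_h$, and $\nu(x)\ge h$ for $x\ge t_h$. So $q$ is at least this label's slope before its rank, and at most its slope from that rank on. This gives (5).
- The same holds for $b_h$, since $\nu(x)\le h$ for $x\le t_h$, and $\nu(x)\ge h$ for $x>t_h$.
- Every other label has $\Delta_i(r,j)=|j-r|$, so (5) follows from $|q|\le1$.

Thus $\sigma^{\mathbf t}\in\mathcal Y(\mathcal P)$.

*No box contains two of them.* Suppose a box of an $\eta$-cover contains $\sigma^{\mathbf t}$ and $\sigma^{\mathbf t'}$, with $t_h<t'_h$ for some $h$. Then $t'_h\ge t_h+2$.

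In $\sigma^{\mathbf t}$, replace the transposition $(a_h,t_h)$ by $(a_h,t'_h)$. The resulting ranking $\pi$ agrees with $\sigma^{\mathbf t'}$ on the labels $a_h,t_h,t'_h$, and with $\sigma^{\mathbf t}$ on all others. It therefore lies in the box.

However, $\pi$ puts $b_h$ at rank $t_h+1$ and $a_h$ at the later rank $t'_h$. Let $\pi'$ swap these two labels. By (G.1),
$$\Phi(\pi,\pi')+\eta d(\pi,\pi')=2(t'_h-t_h-1)(\eta-\delta)<0.$$
So $\pi\notin\mathcal Y(\mathcal P^\eta)$, a contradiction. Each $\sigma^{\mathbf t}$ needs its own box, which proves the bound. □
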